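# Wild Bootstrap for Overfitted Autoregressions: Explosive Roots and the Critical Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how large the order of a least-squares autoregression may be before the recursive wild bootstrap fails for empirical autocorrelations. For sample size $T$ the critical order is $c^\dagger T/\log T$. The constant $c^\dagger\approx6.5$ is given by a one-dimensional variational problem and depends neither on the coefficients of the process nor on the law of its innovations. The order may be chosen from the data in any way. Explosive roots appear at smaller orders, so there is a range in which the bootstrap is consistent although the fitted model has polynomially many of them. The proof finds the exact order at which roots of a given strength appear.

## 1. Introduction

Throughout, $(X_t)$ is the stationary solution of
$$X_t=\sum_{\nu\ge1}a_\nu X_{t-\nu}+\varepsilon_t,\qquad t\in\mathbb Z,$$
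under two assumptions.

**(A1)** The $\varepsilon_t$ are i.i.d. and symmetric with variance one. There is $c_*>0$ such that $\mathbb P(|\varphi-E\varphi|>u)\le2e^{-c_*u^2}$ for all $m$, all $u>0$ and all 1-Lipschitz functions $\varphi=\varphi(\varepsilon_1,\dots,\varepsilon_m)$.

**(A2)** $\sum|a_\nu|<\infty$, and $A(z)=1-\sum a_\nu z^\nu$ has no zero in $|z|\le1$.

Up to scale, (A1) covers every nonconstant odd Lipschitz function of a normal variable, for example the uniform law.

Kreiss (1997) fits an autoregression of data-dependent order $P$ by least squares. His *modified wild bootstrap* multiplies the residuals by independent weights and feeds them into the fitted recursion, started from zero. He proves consistency for autocorrelations when $P=o(T^{2/7}/\log T)$, and his simulations suggest that too large an order does little harm. We ask how much overfitting this bootstrap can bear.

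Two of its features make the question delicate. A least-squares fit need not be stable. But a recursion started from zero is defined whether or not it is stable, so instability need not destroy the method. We show that it fails exactly when some root becomes strong enough to grow by more than $T^{1/4}$ over the sample. This happens at the order $c^\dagger T/\log T$.

Bühlmann (1997) and Kreiss, Paparoditis and Politis (2011) treat the residual bootstrap for orders $o((T/\log T)^{1/4})$. They use Yule–Walker estimates, which are always stable. Gonçalves and Kilian (2004, 2007) study wild bootstraps under heteroskedasticity, for fixed and slowly growing orders. These papers assume less about the innovations than we do, and they do not locate a breakdown point. Onatski and Uhlig (2012) show that the fitted roots equidistribute on the unit circle when $\log T\ll P\ll T^{1/3}$. Bercu, Gamboa and Rouault (1997) show, for order one, that the ends of the sample give least squares and Yule–Walker different large deviations. That end effect is the source of our explosive roots.

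We borrow the Christoffel–Darboux and lattice identities for nearly Toeplitz matrices from Kailath, Vieira and Morf (1978) and Lee, Morf and Friedlander (1981). For the link between Szegő-type sum rules and large deviations, see Gamboa, Nagel and Rouault (2016). The block transform of Section 3 is classical complex demodulation.

Section 2 defines the procedure and the constant. Section 3 describes the explosive roots, and Section 4 gives the bootstrap theorem. The proofs are in Section 5.

## 2. The Bootstrap Procedure and the Critical Constant

We identify a sequence $(F_j)$ with the series $\sum F_jz^j$, so that products are convolutions. We write $\|F\|$ for the $\ell^2$ norm and $\|F\|_r$, $1\le r\le\infty$, for the normalized $L^r$ norm *on the unit circle*. The polynomials of degree at most $d$ form the space $\mathcal P_d$. For a Hermitian form we write $S(F)=S(F,F)$.

Put $q=T/\log T$ and $\bar p=\lfloor c_0q\rfloor$, where $c_0>0$ is fixed but arbitrary. We observe $x=(X_{1-\bar p},\dots,X_T)$ and extend $x$ by zero. For $p\le\bar p$, the least-squares polynomial $\hat A_p$ minimizes
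$$S(F)=\frac1T\sum_{t=1}^T|(Fx)_t|^2\qquad\text{over }F\in\mathcal P_p,\ F(0)=1.$$
The minimizer of $ES(F)$ is $A_p$.

Let $P\le\bar p$ be any data-dependent order. Write $\hat\varepsilon_t=(\hat A_Px)_t$, $1/\hat A_P=\sum\hat\alpha_\nu z^\nu$ and $1/A=\sum\alpha_\nu z^\nu$. Let $\eta_t$ be i.i.d., independent of the data, with mean zero, variance one and finite eighth moment. The modified wild bootstrap series is
$$X_t^\dagger=\sum_{\nu=0}^{t-1}\hat\alpha_\nu\hat\varepsilon_{t-\nu}\eta_{t-\nu},\qquad t=1,\dots,T.$$
With $E^\dagger$ and $\mathbb P^\dagger$ conditional on the data, set
$$\hat\gamma^\dagger(h)=\frac1T\sum_{t=1}^{T-h}X_t^\dagger X_{t+h}^\dagger,\quad\gamma^\dagger(h)=E^\dagger\hat\gamma^\dagger(h),\quad\hat r_h^\dagger=\frac{\hat\gamma^\dagger(h)}{\hat\gamma^\dagger(0)},\quad r_h^\dagger=\frac{\gamma^\dagger(h)}{\gamma^\dagger(0)}.$$
The autocovariances and autocorrelations of $X$ are $\gamma(h)$ and $r_h$.

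To define the constant, take a bounded measurable $u:[0,L]\to\mathbb R$ and let $y$ solve
$$y'=-y+u(1-y^2),\qquad y(0)=1.\tag{2.1}$$
With $U=\int_0^Lu^2$ and $Y=\int_0^Ly^2$, put
$$\Phi(L)=\inf_u\Big(U+\frac{\pi^2}{4Y}\Big),\qquad c^\dagger=4\inf\{L:\Phi(L)<4\}.\tag{2.2}$$

**Lemma 2.1** *The function $\Phi$ is strictly decreasing, $\Phi\ge\pi-1$, and $L\Phi(L)\to\pi^2/4$ as $L\to0$. Moreover $\pi^2/4<c^\dagger<8.8$.*

**Proof:** Solutions of (2.1) stay in $[-1,1]$, so $Y\le L$. By comparison, replacing $u$ by $|u|$ does not decrease $|y|$. We may therefore assume $u\ge0$, and then $y\ge e^{-t}$. Extending $u$ by zero to $[0,L']$ adds at least $\int_L^{L'}e^{-2t}dt$ to $Y$, which gives strict monotonicity.

From $(y^2)'\le u^2-y^2$ we get $Y\le1+U$, hence $\Phi\ge\pi-1$. The limit at zero follows from $Y\le L$ and the choice $u=0$.

If $L\le1$ and $U\le4$, then $(1-y^2)'\ge2-2(1+u)(1-y^2)$ gives $Y\le L-e^{-6}L^2$. So $\Phi(L)\ge4$ for some $L>\pi^2/16$. Finally, take $u=0$ up to time $\log2$ and $u=2/3$ for a further time $3/2$. This gives the value $2/3+\pi^2/3<4$, so $c^\dagger\le6+4\log2$. ∎

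**Remark.** The Euler–Lagrange equation has the first integral
$$y'^2=y^2-(\pi/2Y)^2\,(y^2-y(L)^2)(1-y^2)^2.$$
A rough numerical quadrature gives $c^\dagger\approx6.5$. This value is not certified and is not used below.

## 3. Explosive Roots of the Fitted Autoregression

Near each frequency, the fit behaves like a fit of bounded order to a series of length about $\log T$. To make this precise, fix a large integer $\bar d$ and put
$$\delta=c_0/\bar d,\qquad\ell=\lfloor\bar p/\bar d\rfloor\sim\delta q,\qquad n=\lfloor T/\ell\rfloor-1\sim\delta^{-1}\log T.$$
For $\theta\in\Theta=\{2\pi k/T:0\le k<T\}$ define
$$\xi_m(\theta)=A(e^{i\theta})\,\ell^{-1/2}\sum_{t=m\ell}^{(m+1)\ell-1}X_te^{it\theta},\qquad1-\bar d\le m\le n,$$
and the sector $Z_\theta=\{|\zeta|\le1:|\arg\zeta-\theta|\le1/q\}$. For any sequence $\xi$ with this index range, let $A_{\xi,d}$ minimize
$$S_\xi(F)=\frac1n\sum_{m=1}^n|(F\xi)_m|^2\qquad\text{over }F\in\mathcal P_d,\ F(0)=1.$$

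**Proposition 3.1** *Let $\iota>0$ and let $\bar d$ be large enough. With probability tending to one, for all $p\le\bar p$, $\theta\in\Theta$ and $\zeta\in Z_\theta$,*
$$\Big|\frac{\hat A_p(\zeta)}{A_p(\zeta)}-A_{\xi,d}\big((e^{-i\theta}\zeta)^\ell\big)\Big|\le\iota\big(1+\sqrt{\bar d}\,\|A_{\xi,d}-1\|\big),$$
*where $\xi=\xi(\theta)$ and $d=\lfloor p/\ell\rfloor$.*

The series $\xi(\theta)$ is close to complex Gaussian white noise. Its large deviations have polynomially small probability, so they occur at some frequencies. This leads to the following result.

**Theorem 3.1** *Let $L>0$. The following hold with probability tending to one.*

*(i) If $c_0<L\Phi(L)$, no $\hat A_p$ with $p\le\bar p$ has a zero in $|z|\le e^{-L/\bar p}$.*

*(ii) Let $L\Phi(L)<c<c_0$ and $0<a<1-L\Phi(L)/c$, and fix an arc of positive length. Then every $\hat A_p$ with $cq\le p\le\bar p$ has at least $T^a$ zeros with argument in that arc and $e^{-(L+1)/p}\le|z|\le e^{-L/p}$.*

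## 4. Asymptotics for the Modified Wild Bootstrap

At order $cq$, a zero of modulus $e^{-L/p}$ is amplified by the factor $T^{L/c}$ over the sample. The next result weighs this growth against the rarity of such zeros.

**Proposition 4.1** *Let $P\to\infty$ in probability and $r\ge2$. Suppose that $\Phi(L)>r$ and $L\Phi(L)>c_0$ for some $L$. Then*
$$\Big\|\sum_{\nu<T}(\hat\alpha_\nu-\alpha_\nu)z^\nu\Big\|_r\to0\quad\text{in probability.}$$
*This applies with $r=2$ for every $c_0$, and with some $r>4$ if $c_0<c^\dagger$.*

The last sentence follows from Lemma 2.1: take $L$ large in the first case and $c_0/4<L<c^\dagger/4$ in the second. We can now state the main result.

**Theorem 4.1** *Assume (A1) and (A2).*

*(i) If $c_0<c^\dagger$, $P\le c_0T/\log T$ and $P\to\infty$ in probability, then for every $K$*
$$\sqrt T\,(\hat r_h^\dagger-r_h^\dagger:h=1,\dots,K)\Rightarrow\mathcal N(0,W_K)\quad\text{in probability.}$$
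*Here $W_K$ is Bartlett's covariance matrix of the empirical autocorrelations, so the bootstrap is consistent.*

*(ii) If $c^\dagger<c<c_0$ and $cT/\log T\le P\le c_0T/\log T$, there are $a,\pi_0>0$ such that for every $h\ge1$, with probability tending to one,*
$$\mathbb P^\dagger\big(\sqrt T\,|\hat r_h^\dagger-r_h^\dagger|>T^a\big)\ge\pi_0.$$

Taking $L$ small in Theorem 3.1(ii) gives the following consequence.

**Corollary 4.1** *Let $P\log T/T\to c\in(\pi^2/4,c^\dagger)$ in probability. For some $a>0$, with probability tending to one, $\hat A_P$ has at least $T^a$ zeros in the open unit disc. The causal stationary residual bootstrap process then does not exist, but the modified wild bootstrap is consistent.*

**Remark.** The proof shows that $\gamma^\dagger(h)\to\gamma(h)$ in case (ii) as well. The failure therefore cannot be seen in these second moments. The theorem does not cover the critical constant itself or orders with $P\log T/T\to\infty$.

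## 5. Auxiliary Results and Proofs

Constants $C$ never depend on $T,p,\theta$ or $\bar d$. The symbol $o_\delta$ denotes a bound that tends to zero with $\delta$. Inequalities are asserted for $T$ large in terms of $\delta$.

We first treat a fit of fixed order (Lemmas 5.1–5.3), then prove the localization, and finally turn to the bootstrap.

**Lemma 5.1** *Let $S$ be a positive definite form on $\mathcal P_d$, $d\le\bar d$, with $S(1)=1$. Let $e$ be a linear functional on $\mathcal P_{d-1}$, of squared $S$-norm $R$, such that $S(zF)\ge S(F)-|e(F)|^2$. Let $A^\circ$ minimize $S$ subject to $F(0)=1$, with minimum $\sigma^2$. Suppose that*
$$\sigma^2(1-R)\ge e^{-\kappa/\bar d},\qquad\kappa<L\Phi(L).$$
*Then for $\bar d\ge d_0(\kappa,L)$ we have $|A^\circ(\zeta)|\ge1/C(\kappa,L)$ on $|\zeta|\le e^{-L/(\bar d+1)}$.*

**Proof:** Let $b_0=1,b_1,\dots,b_d$ be the orthonormal polynomials of $S$, and put
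$$g_m=\sum_{j\le m}\overline{b_j(0)}\,b_j,\qquad\chi_m=\sum_{j\le m}\overline{e(b_j)}\,b_j,\qquad k_m=\sum_{j\le m}|b_j(\zeta)|^2,$$
with $\chi_d=\chi_{d-1}$. Then $g_m$ represents evaluation at $0$ on $\mathcal P_m$. Hence $g_m(0)\ge1$, $g_d(0)=\sigma^{-2}$ and $A^\circ=\sigma^2g_d$. From now on all polynomials are evaluated at $\zeta$.

The number $k_m$ is the squared norm of evaluation at $\zeta$ on the orthogonal sum $\mathcal P_m=\mathbb Cg_m\oplus z\mathcal P_{m-1}$. The hypothesis on $S(zF)$ and the Sherman–Morrison formula give
$$k_m\le|g_m|^2+|\zeta|^2\big(k_{m-1}+|\chi_{m-1}|^2/(1-R)\big).$$
With $v_m^*=(g_m,\chi_{m-1}/\sqrt{1-R})\in\mathbb C^2$, it follows that
$$|b_m|^2+(1-|\zeta|^2)k_{m-1}\le|v_m^*|^2.\tag{5.1}$$

Consider the polygon through $v_{-1}=(1,0)$ and the points $v_m=(g_m,\chi_m/\sqrt{1-R})$. Its increments are $v_m-v_{m-1}=b_m\mathbf w_m$, where
$$\sum_{m=0}^d|\mathbf w_m|^2=\sigma^{-2}-1+\frac R{1-R}\le e^{\kappa/\bar d}-1=:\varrho.$$
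By (5.1), the $m$th segment lies within $\sqrt\varrho\,|v_m^*|$ of $v_m^*$. Thus $|v_m-v_{m-1}|\le2|\mathbf w_m||v_{m-1}|$. Since $\sum|\mathbf w_m|\le C$, we obtain $|v_d|\ge1/C$.

Put $\lambda=L/(\bar d+1)$ and choose $\iota>0$ with $\kappa<(1-\iota)L\Phi(L)$. Traverse the $m$th segment at constant speed while a parameter $s$, starting from $0$, increases by $(1-\iota)\lambda|b_m|^2$. Segments with $b_m=0$ are omitted. For large $\bar d$, (5.1) gives on this segment
$$|v|^2-2s\ge(1-\sqrt\varrho)^2\big(|b_m|^2+(1-e^{-2\lambda})k_{m-1}\big)-2(1-\iota)\lambda k_m\ge(1-\iota)|b_m|^2.$$
In the time defined by $dt=ds/(|v|^2-2s)$, the whole path therefore lasts at most $L$.

Differentiation shows that $y=(1-2s/|v|^2)^{1/2}$ solves (2.1) with $u=|v|'/(y|v|)$. Let $\vartheta$ be the length of the spherical curve $v/|v|$, and $\vartheta'$ its speed. By Cauchy–Schwarz,
$$\frac\varrho{(1-\iota)\lambda}\ge\int\Big|\frac{dv}{ds}\Big|^2ds=\int\Big(u^2+\frac{\vartheta'^2}{y^2}\Big)dt\ge\min\Big(1,\frac{4\vartheta^2}{\pi^2}\Big)\Phi(L).$$
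The left side tends to $\kappa/((1-\iota)L)<\Phi(L)$ as $\bar d\to\infty$. So $\vartheta$ stays below $\pi/2$ by a fixed amount, and $\operatorname{Re}g_d\ge|v_d|\cos\vartheta\ge1/C$. ∎

Let $\mathsf M(F)=\exp\int\log|F|$ be the Mahler measure, the integral being the mean over the circle. It is at least the modulus of the constant coefficient and of the leading coefficient. On $\mathcal P_{\bar d}$ it satisfies $2^{-\bar d}\|F\|_\infty\le\mathsf M(F)\le\|F\|$. Call $\xi\ne0$ **$\kappa$-flat** if
$$\sum_{\sqrt n<m\le n}|(F\xi)_m|^2\ge e^{-\kappa/\bar d}\,\mathsf M(F)^2\|\xi\|^2\qquad\text{for all }F\in\mathcal P_{\bar d}.$$

**Lemma 5.2** *(a) For fixed $\bar d$, standard complex Gaussian noise fails to be $\kappa$-flat with probability at most $\exp(-\kappa n/\bar d+o(n))$.*

*(b) If $\xi$ is $\kappa$-flat, then $\|A_{\xi,d}-1\|^2\le\kappa e^{1+2\kappa}/\bar d$ for all $d\le\bar d$.*

*(c) If also $\kappa<L\Phi(L)$, and first $\bar d$ and then $n$ are large, then $|A_{\xi,d}|\ge1/C$ on $|z|\le e^{-L/(\bar d+1)}$.*

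**Proof:** Put $\rho=e^{-\kappa/\bar d}$.

(a) Fix $F$ with $\mathsf M(F)=1$. Let $J\xi=((F\xi)_m)_{\sqrt n<m\le n}\in\mathbb C^{n_0}$. The matrix $JJ^*$ is Toeplitz with symbol $|F|^2$, so $\det JJ^*\ge1$ by Szegő's inequality. The probability of the cone $\|J\xi\|^2\le\rho\|\xi\|^2$ is at most the fraction of the unit ball on which $\|J\xi\|^2\le\rho$. Splitting off $\ker J$ bounds this fraction by
$$\rho^{n_0}\binom{n+\bar d}{n_0}=\rho^ne^{o(n)}.$$
The set $\{\mathsf M(F)=1\}$ is bounded. A finite net and an arbitrarily small change of $\rho$ complete the argument.

(b) Normalize $\|\xi\|=1$ and drop the factor $1/n$ from $S_\xi$. Its Gram matrix on $\mathcal P_d$ has diagonal entries at most $1$. Its determinant is the product of the minima of $S_\xi$ over monic polynomials of degrees $0,\dots,d$, so it is at least $\rho^{d+1}$. The eigenvalues thus satisfy $\sum(\lambda_i-1-\log\lambda_i)\le2\kappa$, and $\lambda_i\ge e^{-1-2\kappa}$. Now use
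$$S_\xi(A_{\xi,d}-1)=S_\xi(1)-S_\xi(A_{\xi,d})\le1-\rho.$$

(c) Take $e(F)=(F\xi)_n$ and define $\sigma^2,R$ for $S_\xi$ as in Lemma 5.1. Choose $1\le m_0\le\sqrt n$ with $\sum_{0\le i<\bar d}|\xi_{m_0-i}|^2\le2\bar d/\sqrt n$. Let $S_1$ be the form summed over $m_0<m\le n$ only. Its quantities satisfy $\sigma_1^2\le\sigma^2$ and $R\le R_1\le1$.

Since $S_1(zF)=S_1(F)-|e(F)|^2+o(\|F\|^2)$, the Gram determinant of $z,\dots,z^d$ is $1-R_1+o(1)$ times that of $1,\dots,z^{d-1}$. Computing the determinant on $\mathcal P_d$ from each of these shows that the minimum of $S_1$ over monic polynomials of degree $d$ is $\sigma_1^2(1-R_1)+o(1)$. By flatness this minimum is at least $\rho$. Hence $\sigma^2(1-R)\ge\rho-o(1)$. As $S_\xi(1)\le1$, Lemma 5.1 applies with a slightly larger $\kappa$. ∎

The next lemma shows that the constant $L\Phi(L)$ is attained.

**Lemma 5.3** *Let $\kappa>L\Phi(L)$. For large $d$ there are positive definite forms $S_d$ on $\mathcal P_d$, with minimizers $A_d^\circ$, having the following properties.*

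*(a) $\|A_d^\circ-1\|^2\le C/d$. The functions $A_d^\circ(e^{-s/d})$ converge locally uniformly to an entire function $\Lambda\not\equiv0$ with $\Lambda(L)=0$.*

*(b) For standard complex Gaussian $\xi$ and any neighbourhood of $S_d$, the restriction of $S_\xi$ to $\mathcal P_d$ lies in it with probability at least $e^{-\kappa n/d}$ for large $n$.*

**Proof:** Choose a smooth $u$ with $U+\pi^2/(4Y)<\kappa/L$. Put $\vartheta(t)=\frac\pi{2Y}\int_0^ty^2$ and
$$\mathbf w=u\,(\cos\vartheta,\sin\vartheta)+\frac{\pi y}{2Y}(-\sin\vartheta,\cos\vartheta).$$
Then $\int_0^L|\mathbf w|^2<\kappa/L$. We construct a real form $S_d$ and a functional $e$ such that, in the notation of Lemma 5.1,
$$S_d(1)=1,\qquad S_d(zF)=S_d(F)-|e(F)|^2,\qquad(b_m(0),e(b_{m-1}))=\tfrac Ld\,\mathbf w(\tfrac{mL}d).\tag{5.2}$$

Suppose that the form is known on $\mathcal P_{m-1}$. Prescribing $e(b_{m-1})$ defines it on $z\mathcal P_{m-1}$. It is positive definite there because $R_{m-1}:=\sum_{j<m}e(b_j)^2=O(1/d)$. The polynomials
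$$g_{m-1}\quad\text{and}\quad\tilde b=z\Big(b_{m-1}+\frac{e(b_{m-1})}{1-R_{m-2}}\chi_{m-2}\Big)$$
are both orthogonal to $z\mathcal P_{m-2}$, and $S_d(\tilde b)=1+O(d^{-2})$. Their correlation $k\in(-1,1)$ is the only entry still free. It gives $b_m(0)=-k\sqrt{g_{m-1}(0)/(1-k^2)}$, which can take any real value. This completes the construction and yields
$$b_m=(1+O(d^{-2}))\,\tilde b+b_m(0)\,g_{m-1}/g_{m-1}(0).$$

(a) At $z=e^{-s/d}$, the recursions for $(g_m,\chi_{m-1})$ and $b_m$ form an Euler scheme, with local error $O(d^{-2})$, for the linear system
$$v'=b\,\mathbf w,\qquad b'=-(s/L)\,b+\mathbf w\cdot v,\qquad v(0)=(1,0),\quad b(0)=1.$$
So $A_d^\circ(e^{-s/d})$ converges to the first coordinate $\Lambda(s)$ of $v(L)$. By Gronwall's inequality, $\Lambda(s)\to1$ as $s\to+\infty$. For $s=L$ the solution is $v=e^{\int uy}(\cos\vartheta,\sin\vartheta)$, $b=y|v|$. Since $\vartheta(L)=\pi/2$, we have $\Lambda(L)=0$.

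By the determinant computation in Lemma 5.2(c), the minimum of $S_d$ over monic polynomials of degree $m$ is $(1-R_{m-1})/g_m(0)$. This decreases in $m$ to
$$\beta=1-\frac Ld\int_0^L|\mathbf w|^2+O(d^{-2})>e^{-\kappa/d}.$$
The argument of Lemma 5.2(b) now bounds $\|A_d^\circ-1\|$.

(b) Let $B$ be the monic minimizer of degree $d$. If $B=(z-z_0)F$, then $S_d(F)\ge S_d(zF)=\beta+|z_0|^2S_d(F)$. So all zeros of $B$ lie in the open unit disc.

Define a law $\mathbb Q$ backwards in time, using independent standard complex Gaussians $\omega_m$:
$$\xi_{n-j}=\sqrt n\,e(z^j)+\omega_{n-j}\quad(0\le j<d),\qquad(B\xi)_m=\sqrt\beta\,\omega_{m-d}\quad(m=n,\dots,1).$$
This recursion is stable. For $F\in\mathcal P_{d-1}$ we therefore have, up to $o_{\mathbb Q}(1)$,
$$S_\xi(B)=\beta,\qquad S_\xi(B,F)=0,\qquad S_\xi(zF)=S_\xi(F)-|e(F)|^2.$$
The form $S_d$ is the only solution of these linear equations. Indeed, the difference of two solutions annihilates $B$ and is invariant under $F\mapsto zF\bmod B$, a map whose powers tend to zero. Hence $S_\xi\to S_d$ in $\mathbb Q$-probability, and in particular $\|\xi\|^2/n\to1$. Consequently
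$$\log\frac{d\mathbb Q}{d\mathbb P}=-n\log\beta+\|\xi\|^2-\|\omega\|^2=-n\log\beta+o_{\mathbb Q}(n),$$
and (b) follows by change of measure. ∎

We return to the data. An event holds *with overwhelming probability* (w.o.p.) if, for any prescribed $N$, its constants can be chosen so that it fails with probability $O(T^{-N})$. Unions over polynomially many such events are thus harmless.

The vector $x$ is a bounded linear image of the innovations and inherits the concentration in (A1). Applied to the distance function, this gives
$$\mathbb P(x\in\mathcal B)\ge T^{-2}\quad\Longrightarrow\quad\operatorname{dist}(x,\mathcal B)\le C\sqrt{\log T}\ \text{ w.o.p.}\tag{5.3}$$
By the Hanson–Wright inequality (Rudelson and Vershynin 2013), a quadratic form in $X$ with matrix $M$ deviates from its mean by more than $C(\sqrt s\|M\|_{HS}+s\|M\|_{op})$ with probability at most $Ce^{-s}$.

By Baxter (1962), $A_p\to A$ in $\ell^1$. Each $A_p$ is zero-free on the closed disc. The $A_p$ are therefore equicontinuous and uniformly bounded away from zero there.

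Let $W=\{1,\dots,T\}$ and $f(\theta)=|A(e^{i\theta})|^{-2}$. Regard $S$ as a matrix on $\mathcal P_p$, and let $\Pi$ project onto $z\mathcal P_{p-1}$. Put
$$\Delta=S-ES,\quad\hat\Gamma=\Pi S\Pi,\quad\Gamma=E\hat\Gamma,\quad g=\Pi\Delta A_p,\quad D=\hat A_p-A_p=-\hat\Gamma^{-1}g.$$
Inverses are taken on the range of $\Pi$ and extended by zero. Given $\theta$, let $\tau v=e^{-i\theta}zv$ and
$$\operatorname{osc}v=\max_{0\le h\le\ell}\|\tau^hv-v\|.$$
Let $Q$ project onto the span $V$ of the orthonormal vectors
$$\phi_b=\ell^{-1/2}\sum_{(b-1)\ell<j\le b\ell}e^{-ij\theta}z^j,\qquad1\le b\le d=\lfloor p/\ell\rfloor.$$
For $v=\sum\tilde v_b\phi_b$ write $\tilde v=\sum\tilde v_bz^b$. We have
$$\|v-Qv\|\le2\operatorname{osc}v\quad(v=\Pi v),\qquad\Gamma v=f(\theta)v+o(\|v\|)\quad(v\in V).\tag{5.4}$$
For the first bound, express the variance within each block through pairwise differences, and bound the last incomplete block by $\|\tau^\ell v-v\|$. For the second, use $\sum|\gamma(h)|<\infty$ and $\|\tau^hv-v\|\le2\sqrt{|h|/\ell}\,\|v\|$.

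Let $\xi^\varepsilon_m=\ell^{-1/2}\sum_t\varepsilon_te^{it\theta}$, summed over the same block as $\xi_m$. Shifting all blocks by $\nu$ changes the map $\varepsilon\mapsto\xi^\varepsilon$ by at most $2\min(1,\sqrt{\nu/\ell})$ in norm. Since $\sum|\alpha_\nu|<\infty$,
$$\text{the linear map }\varepsilon\mapsto\xi(\theta)-\xi^\varepsilon(\theta)\text{ has norm }o(1),\text{ uniformly in }\theta.\tag{5.5}$$

**Lemma 5.4** *W.o.p. $x$ lies in the set $\mathcal G$ on which the following hold for all $p\le\bar p$ and $\theta\in\Theta$.*

*(a) For every interval $I$ of observation times, $\|1_Ix\|_\infty\le C\sqrt{|I|\log T}$. If $F$ is supported on an interval of length $m\le3\bar p$, then*
$$\|F\cdot1_Ix\|\le C\big(\sqrt{|I|}+\sqrt{m\log T}\big)\|F\|.$$

*(b) $C^{-1}\|F\|^2\le S(F)\le C\|F\|^2$ on $\mathcal P_{\bar p}$.*

*(c) For $v\in V$ and $0\le j\le p$ we have $|(\Delta v)_j|\le Cq^{-1/2}\|v\|$. If $0\le b\le d$ and $|j-b\ell|\le2\ell$, then*
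$$\Big|e^{ij\theta}(\Delta v)_j-\frac{f(\theta)}{\sqrt\ell}\big(S_\xi(\tilde v,z^b)-\tilde v_b\big)\Big|\le\frac C{\sqrt q}\big(\operatorname{osc}v+\sqrt\delta\|v\|\big).$$

**Proof:** (a) The first bound is concentration on a fine grid of frequencies. Let $\mathsf K_m$ be the Fejér kernel. The Fourier coefficients of $2\mathsf K_{2m}-\mathsf K_m$ equal one up to order $m$, so
$$\|F\cdot1_Ix\|^2\le2\|F\|^2\sup\big(\mathsf K_{2m}*|1_Ix|^2\big).$$
At a fixed frequency, the square root of this convolution is the norm of $1_Ix$ filtered by a normalized modulated box of length $2m$. It is $\sqrt{2m}$-Lipschitz in $x$ and has mean at most $C\sqrt{|I|}$. Concentration on $\Theta$ and Bernstein's inequality finish the proof.

(b) The upper bound follows from (a). For the lower bound let $\varphi$ be a tent sequence on $[0,\bar p)$ with $\|\varphi\|=1$ and $\|z\varphi-\varphi\|\le C_1/q$. Put $G_\theta=F\sum_j\varphi_je^{-ij\theta}z^j$, and let $S'$ be $S$ with its sum restricted to $\bar p\le t\le T$. Averaging over $\theta\in\Theta$ gives
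$$\operatorname{avg}S'(G_\theta)\le S(F),\quad\operatorname{avg}\|G_\theta\|^2=\|F\|^2,\quad\operatorname{avg}\|\tau G_\theta-G_\theta\|^2\le C_1^2\|F\|^2/q^2.$$
By Markov's inequality it suffices to bound $S'(G)$ below for unit vectors $G\in\mathcal P_{2\bar p-1}$ with $\|\tau G-G\|\le2C_1/q$. Approximation by step functions gives this class, for each $\theta$, nets of any fixed mesh whose size is bounded in $T$. By (a) it therefore suffices to treat a single $G$, with a constant independent of $G$.

Such a $G$ has coefficients $O(q^{-1/2})$. The first $2\bar p$ coefficients of $G/A$ are also $O(q^{-1/2})$, and their norm is at least $1/\|A\|_\infty$. The Berry–Esseen theorem gives
$$\mathbb P\big(|(GX)_t|\le\iota\mid\varepsilon_s,\ s\le t-2\bar p\big)\le C\iota+o(1).$$
Each residue class modulo $2\bar p$ contains $N'\ge C^{-1}\log T$ of the relevant times. The probability that at least half of them give values at most $\iota$ is bounded by $2^{N'}(C\iota+o(1))^{N'/2}$. For small $\iota$ it follows that $S'(G)\ge\iota^2/3$ w.o.p.

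(c) Let $F_t$, $t\in I$, be linear forms in the $X_s$ with $|s-t|\le Cq$, each with coefficient norm at most $\varrho$. The matrix of $\sum_{t\in I}X_{t-j}F_t$ has Hilbert–Schmidt norm at most $\varrho\sqrt{|I|}$ and operator norm at most $C\varrho\sqrt{\min(|I|,q)}$. By Hanson–Wright, the centered sum divided by $T$ is w.o.p. at most $C\varrho/\sqrt q$ if $|I|\le2T$, and at most $C\varrho\sqrt{\delta/q}$ if $|I|\le C\ell$. For fixed $v$ this proves the first bound.

Next, $e^{ij\theta}(\Delta v)_j$ is the centered version of
$$\frac1T\sum_{t\in W}e^{-i(t-j)\theta}X_{t-j}\cdot e^{it\theta}(vX)_t.$$
If $t-j$ lies in block $m-b$, then $|t-m\ell|\le3\ell$. Replace the last factor by its value at $m\ell$, which is $(\tilde v\xi)_m/A(e^{i\theta})$. The error is a form of norm at most $3\operatorname{osc}v$. Changing the range of summation to $1\le m\le n$ affects $O(\ell)$ times. The result is $(n\ell/T)\,\ell^{-1/2}f(\theta)S_\xi(\tilde v,z^b)$. Here $n\ell/T\to1$, and $ES_\xi(\tilde v,z^b)=\tilde v_b+o(\|v\|)$ by (5.5). This proves the second bound for fixed $v$.

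Finally, apply both bounds to the $\phi_b$ and to a $\delta$-net of the unit sphere of $V$. The functionals involved have norm at most $C\sqrt{d/q}$, so the bounds extend to all of $V$. ∎

To control the ends of the sample, let $I_1$ and $I_2$ be the first and last $p$ points of $W$, and put
$$D_0=D,\qquad D_i=T^{-1/2}1_{I_i}(Dx)\quad(i=1,2),\qquad M(x)=\max_i\|D_i\|_\infty.$$
Then $D_i(\zeta)=\langle D,\psi\rangle$, where for $1\le j\le p$
$$\psi_j=\bar\zeta^j\quad(i=0),\qquad\psi_j=T^{-1/2}\sum_{t\in I_i}X_{t-j}\bar\zeta^t\quad(i=1,2).\tag{5.6}$$

**Lemma 5.5** *For every $\iota>0$,*
$$\mathbb P\big(x\in\mathcal G,\ |D_i(\zeta)|>\iota(1+\|D\|_\infty)\big)\to0,$$
*uniformly in $p\le\bar p$ and $|\zeta|=1$. For $i=0$ this is uniform in $|\zeta|\le1$.*

**Proof:** Let $\zeta=e^{i\theta}$, with $\theta$ arbitrary, and $v_k=(\Delta\Gamma^{-1})^k\psi$. Iterating $D=-\Gamma^{-1}\Delta(A_p+D)$ gives
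$$\langle D,\psi\rangle=\sum_{k=1}^3(-1)^k\langle A_p,v_k\rangle-\langle D,v_3\rangle.$$
We claim that, for $k\le3$ and $h\ge1$,
$$E|(v_k)_j|^2\le C(\log T)^{-k},\qquad E\|\tau^hv_k-v_k\|^2\le Ch(\log T)^{-k}.\tag{5.7}$$
Cauchy–Schwarz on dyadic arcs around $\theta$ shows that
$$\|v\|_1\le Cq^{-1/2}\|v\|+C\sum_{h=2^m\le q}h^{-1/2}\|\tau^hv-v\|.$$
So (5.7) implies $E\|v_3\|_1\le C(\log T)^{-1/2}$. Thus $|D_i(\zeta)|/(1+\|D\|_\infty)$ is bounded by a variable whose mean is uniformly $o(1)$. Interior points follow by taking Poisson integrals.

It remains to prove (5.7). The Gohberg–Semencul formula (see Kailath, Vieira and Morf 1978) states that $ES(A_p)\,\Gamma^{-1}=J_1J_1'-J_2J_2'$. Here $J_1,J_2$ are triangular Toeplitz matrices formed from the coefficients of $A_p$ in direct and in reversed order. Hence $\Gamma^{-1}$ is a combination, with bounded total absolute weight, of shifts followed by restrictions to intervals. By Minkowski's inequality we may replace each $\Gamma^{-1}$ by one such operator.

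Then $e^{ij\theta}(v_k)_j$ is a sum of terms
$$T^{-k}\prod_{l=1}^k\big(X_{s_l}X_{s_l-m_l}-\gamma(m_l)\big),\qquad|m_l|\le p,$$
with unimodular coefficients not depending on $j$. For $i=1,2$ there is one further factor $T^{-1/2}X_{s_0}$, where $s_0$ takes at most $2p$ values. A given term occurs for an interval of indices $j$, so it contributes to at most $2h$ coordinates of $\tau^hv_k-v_k$. It therefore suffices to show that the absolute expectations of products of two terms have sum at most $C(\bar p/T)^k$.

Expand these expectations in cumulants. Only partitions without singletons occur, and no block is one of the centered pairs. The cumulants of $X$ are absolutely summable when one index is fixed. View the blocks as vertices and the $2k$ pairs as edges. There are two kinds of component.

- A component with $e$ edges and no unpaired factor has $e\ge2$ and at most $e$ vertices. Summing along a spanning tree bounds its contribution by $CT^{-e}T\bar p^{\,e-1}\le C(\bar p/T)^{e/2}$.
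- A component with $s\in\{1,2\}$ unpaired factors has at most $e+s/2$ vertices, and its root has $O(\bar p)$ positions. It contributes at most $C(\bar p/T)^{e+s/2}$.

Multiplying over the components proves (5.7). ∎

**Proof of Proposition 3.1:** Fix $p$ and $\theta$.

*Step 1: regularity.* On $\mathcal G$, Lemma 5.4(c) gives $\operatorname{osc}(\Pi\Delta v)\le C\operatorname{osc}v+C\sqrt\delta\|v\|$ for $v\in V$. To see this, compare the coordinates $j$ and $j-h$ with the same $b$, and use the pointwise bound at the $2h$ boundary coordinates. With (5.4) we obtain
$$\operatorname{osc}(\hat\Gamma v)\le C\operatorname{osc}v+C\sqrt\delta\|v\|\qquad\text{whenever }v=\Pi v.$$

Let $\psi$ be as in (5.6), with $\zeta\in Z_\theta$ if $i=0$ and $\zeta=e^{i\theta}$ otherwise. Then $\|\psi\|\le C\sqrt q$ and $\operatorname{osc}\psi\le C\sqrt{\delta q}$. For $i=0$ this holds because $e^{ij\theta}\psi_j$ has bounded variation. For $i=1,2$ it follows from Lemma 5.4(a).

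Put $G=\hat\Gamma^{-1}\psi$. The spectrum of $\hat\Gamma$ lies in a fixed interval $[C^{-1},C]$. Approximating $1/\lambda$ on it by polynomials gives
$$\|G\|\le C\sqrt q,\qquad\operatorname{osc}G\le o_\delta\sqrt q.\tag{5.8}$$

*Step 2: comparison with a typical sample.* Let $\mu$ be one plus a median of $M$. Let $\mathcal B$ be the set of $x'\in\mathcal G$ satisfying the following, where primes denote quantities computed from $x'$:

- $M(x')\le\mu$ and $\|Qg'\|\le\delta/\sqrt q$;
- $|D'(\zeta)|\le\delta\mu$;
- $|D_i'(e^{i\lambda})|\le C\delta\mu$ for $|\lambda-\theta|\le2\pi/\ell$ and $i=0,1,2$.

We have $E\|Qg\|^2\le Cd/T=o(1/q)$. By Bernstein's inequality, the last condition need only be checked at $O(\delta^{-2})$ points. Lemma 5.5 thus gives $\mathbb P(\mathcal B)\ge1/4$. By (5.3), w.o.p. there is $x'\in\mathcal B$ with $\|x-x'\|\le C\sqrt{T/q}$.

Outside the arc $|\lambda-\theta|\le2\pi/\ell$, the multiplier $\ell^{-1}\sum_{h<\ell}\tau^h$ has modulus at most $1/2$. Hence, for every sequence $v$,
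$$\|D_i'v\|\le C\mu\,(\delta\|v\|+\operatorname{osc}v).\tag{5.9}$$
The normal equations give
$$\langle D-D',\psi\rangle=-\langle g-g',G\rangle-(S-S')(D',G).\tag{5.10}$$
For all $F\in\mathcal P_p$ and $H=\Pi H$ we have
$$|(S-S')(F,H)|\le\frac{\|x-x'\|}T\big(\|F\cdot1_W(Hx)\|+\|H\cdot1_W(Fx')\|\big),\tag{5.11}$$
$$\|H\cdot1_W(D'x')\|\le C\sqrt T\sum_{i=0}^2\|HD_i'\|.\tag{5.12}$$
The first follows by expanding the difference. For the second, each coordinate of the left side is the corresponding coordinate of $HD'x'$, $\sqrt THD_1'$ or $\sqrt THD_2'$, and Lemma 5.4(a) applies. Taking $F=z^j$ in (5.11) and summing against $A_p$ gives
$$\|g-g'\|\le CT^{-1/2}\|x-x'\|.\tag{5.13}$$

For an interval $J$ of length at most $\ell$, duality and Lemma 5.4(a) give $\|1_J(Gx)\|\le C\sqrt{\delta T}\|G\|$. So $1_W(Gx)$ has norm at most $C\sqrt{Tq}$ and oscillation at most $o_\delta\sqrt{Tq}$. Now (5.8)–(5.12) yield
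$$|\langle D-D',\psi\rangle+\langle g-g',G\rangle|\le o_\delta\,\mu.\tag{5.14}$$

*Step 3: $M$ is bounded.* Take $\zeta=e^{i\theta}$. The difference $D_i(\zeta)-D_i'(\zeta)$ equals $\langle D-D',\psi\rangle$, plus for $i=1,2$ the term
$$T^{-1/2}\big\langle D'(x-x'),\,1_{I_i}(\bar\zeta^t)_t\big\rangle.$$
This term is at most $C\sqrt\delta\mu$ by (5.9). By (5.13) and (5.14), $|D_i(e^{i\theta})|\le C+o_\delta\mu$ w.o.p. A union bound over $\Theta$ and Bernstein's inequality give $M\le C+o_\delta\mu$ w.o.p. Since $\mu-1$ is a median of $M$, for small $\delta$ it follows that
$$\mu\le C,\qquad M\le C\quad\text{w.o.p.}\tag{5.15}$$

*Step 4: identification.* Let $i=0$, $v=QG$, $\omega=(e^{-i\theta}\zeta)^\ell$ and $\tilde D=A_{\xi,d}-1$. From (5.4), (5.8), (5.13)–(5.15) and the definition of $\mathcal B$,
$$|D(\zeta)+\langle g,v\rangle|\le o_\delta.$$
Also $\|\hat\Gamma v-\psi\|+\operatorname{osc}v\le o_\delta\sqrt q$. By bounded variation, $\sum_b|\langle\psi,\phi_b\rangle-\sqrt\ell\,\bar\omega^b|^2\le C\ell$. Taking coordinates in $V$ and using (5.4) and Lemma 5.4(c), we get
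$$\sum_{b=1}^d\big|f(\theta)S_\xi(\tilde v,z^b)-\sqrt\ell\,\bar\omega^b\big|^2\le o_\delta\,q.$$
The coefficients of $A_p$ beyond $\ell$ have absolute sum $o(1)$. Lemma 5.4(c) with $b=0$ therefore shows that $\langle g,v\rangle=\langle A_p,\Delta v\rangle$ is within $o_\delta$ of $A_p(e^{i\theta})\ell^{-1/2}f(\theta)S_\xi(1,\tilde v)$. The normal equations for $\xi$ state that $S_\xi(1,\tilde v)=-S_\xi(\tilde D,\tilde v)$. Combining these facts,
$$|D(\zeta)-A_p(e^{i\theta})\tilde D(\omega)|\le o_\delta\big(1+\sqrt{\bar d}\,\|\tilde D\|\big).$$

We may replace $A_p(e^{i\theta})$ by $A_p(\zeta)$. If $|\zeta|\ge1-\ell^{-1/2}$ the two differ by $o(1)$, and otherwise $\omega=o(1)$. Finally take a union bound over $p$, $\theta$ and a $T^{-2}$-net of $Z_\theta$, and fill in the net using (5.15). ∎

**Lemma 5.6** *(a) If $|\sin\theta|\ge\ell^{-1}\log T$, then $\xi(\theta)$ can be coupled with standard complex Gaussian noise so that their distance is $o(\sqrt n)$ w.o.p., uniformly in $\theta$.*

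*(b) With probability tending to one, at most $T^{1-\kappa/c_0+o(1)}$ of the series $\xi(\theta)$ are not $\kappa$-flat. In particular all are $\kappa$-flat if $\kappa>c_0$.*

*(c) Let $\kappa<L\Phi(L)$ and let $\bar d$ be large. With probability tending to one, for all $p$ and $\theta$ the following holds. If $\xi(\theta)$ is $\kappa$-flat, then $|\hat A_p|\ge1/C$ on $Z_\theta\cap\{|z|\le e^{-L/\bar p}\}$. If it is $\frac1{20}$-flat, then $|\hat A_p|\ge1/C$ on all of $Z_\theta$.*

**Proof:** (a) By (5.5) and concentration we may replace $\xi$ by $\xi^\varepsilon$. Its entries are independent, with $E|\xi_m^\varepsilon|^2=1$ and $|E(\xi_m^\varepsilon)^2|\le1/\log T$. Truncating the innovations at $\log T$ changes nothing w.o.p.

Zaitsev (1987, Theorem 1.1), together with Strassen's theorem, gives the following. A sum of independent centered planar vectors bounded by $b$ can be coupled with a Gaussian vector of equal covariance so that their distance exceeds $s$ with probability at most $Ce^{-s/(Cb)}$. Apply this to each entry with $b=\ell^{-1/2}\log T$ and $s=1/\log T$, and then correct the covariance by $o(1)$.

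(b) For Gaussian noise $\|\xi\|^2\ge n/C$ w.o.p. On this event, a perturbation of size $o(\sqrt n)$ changes the flatness parameter by $o(1)$. For the frequencies in (a), apply Lemma 5.2(a) and Markov's inequality, noting that $n/\bar d\sim\log T/c_0$.

There are $O(\log^2T)$ other frequencies. At each of them, by Hanson–Wright, the empirical covariances of $\xi$ are within any fixed distance of those of white noise, except with polynomially small probability. This implies $\kappa$-flatness.

(c) Combine Proposition 3.1 with Lemma 5.2(b) and (c). For $\kappa=1/20$, Lemma 5.2(b) gives $\|A_{\xi,d}-1\|_\infty\le1/2$. ∎

**Proof of Theorem 3.1:** Part (i) follows from Lemma 5.6 with $c_0<\kappa<L\Phi(L)$.

For (ii) choose $L'\in(L,L+1)$, $\kappa>L'\Phi(L')$ and $a'$ with $a<a'<1-\kappa/c$. Apply Lemma 5.3 to $L'$. Only the finitely many values $c\bar d/c_0-1\le d\le\bar d$ occur. Fix one of them and a small neighbourhood of $S_d$.

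Count the $\theta\in\Theta$ in the middle third of the given arc for which $S_{\xi(\theta)}$ lies in this neighbourhood. For large $\bar d$, Lemmas 5.3(b) and 5.6(a) show that the count has mean at least $2T^{a'}$. It is at most $T$, so it exceeds $T^{a'}$ with probability at least $T^{-1}$. By (5.3), $x$ is w.o.p. within $C\sqrt{\log T}$ of a sample $x'$ for which it does. Parseval's identity gives
$$\sum_{\theta\in\Theta}\|\xi(\theta)-\xi'(\theta)\|^2\le C(T/\ell)\|x-x'\|^2=O(\log^2T).$$
So $\|\xi(\theta)-\xi'(\theta)\|\le1$ at all but $O(\log^2T)$ frequencies. For the sample $x$ itself, at least $T^{a'}/2$ frequencies therefore have $S_\xi$ as close to $S_d$ as we wish.

At such a frequency, Proposition 3.1 and Lemma 5.3(a) show that
$$s\mapsto(\hat A_p/A_p)\big(e^{i\theta-s/(d\ell)}\big)$$
is uniformly close to $\Lambda$ on a small disc around $L'$. By Rouché's theorem it has a zero there. Since $d\ell/p$ is close to one, the corresponding zero of $\hat A_p$ lies in the stated region. Each zero arises from $O(\log T)$ frequencies, which proves (ii). ∎

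**Lemma 5.7** *With probability tending to one, (a) and (b) hold for all $p\le\bar p$.*

*(a) $\|D\|_\infty\le C$, $\|D\|^2\le C/\log T$ and $\max_{t\in W}|(Dx)_t|\le C$.*

*(b) There is a real sequence $w$ on $W$ with $\|w\|_\infty\le C\sqrt{T\log T}$ and $(\hat A_px)_t^2\ge C^{-1}+w_t$.*

*(c) If $P\to\infty$ in probability, then $T^{-1}\sum_{t\in W}|\hat\varepsilon_t-\varepsilon_t|^k\to0$ in probability for every $k\ge2$.*

**Proof:** (a) The first bound is (5.15). Since $E\|g\|^2\le Cp/T$, (5.3) and (5.13) give the second w.o.p. Let $\mathcal G_1$ be the symmetric subset of $\mathcal G$ on which this bound and $M\le C$ hold for all $p$.

On $\mathcal G_1$, the normal equations and (5.11)–(5.13) give $\|D-D'\|\le CT^{-1/2}\|x-x'\|$. By Lemma 5.4(a), the map $x\mapsto1_W(Dx)$ is then $C$-Lipschitz there, and each coordinate is $C(\log T)^{-1/2}$-Lipschitz. Each coordinate is also odd. By symmetry it is nonnegative on a subset of $\mathcal G_1$ of probability at least $1/3$, and likewise nonpositive. Concentration shows that $|(Dx)_t|\le C$ w.o.p., and that $(Dx)_t\to0$ in probability, uniformly in $t$ and $p$.

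(b) Extend $x\mapsto1_W(\hat A_px)$ from $\mathcal G_1$ to a $C$-Lipschitz map $\tilde\varepsilon$, by Kirszbraun's theorem. Let $w_t$ be the centered version of $\min(\tilde\varepsilon_t^2,1)$. The subtracted means are bounded below, because $\tilde\varepsilon_t$ is the sum of $\varepsilon_t$, a variable independent of $\varepsilon_t$, and $o_{\mathbb P}(1)$. Each $\sum w_te^{it\lambda}$ is $C\sqrt T$-Lipschitz. Concentration on a fine grid gives the bound.

(c) Write $\hat\varepsilon-\varepsilon=Dx+(A_P-A)X$ on $W$. The first term is bounded, and its mean square is at most $C\|D\|^2\to0$. The second is handled by Minkowski's inequality and the $\ell^1$ convergence of $A_p$. ∎

**Proof of Proposition 4.1:** Choose $r'\in(r,\Phi(L))$ with $r'L>c_0$. Put $L_k=kL/N$ for $0\le k\le N$. Let $\kappa_0=1/20$, and for $k\ge1$ let $\kappa_k=r'L_k<L_k\Phi(L_k)$. Take $N$ so large that
$$rL_k<\max(\kappa_0,r'L_{k-1}),\qquad1\le k\le N.\tag{5.16}$$
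The *level* of $\theta$ is the least $k$ for which $\xi(\theta)$ is $\kappa_k$-flat. By Lemma 5.6(b), with probability tending to one every $\theta$ has a level, and the proportion of frequencies of level $k\ge1$ is
$$\pi_k\le T^{-\max(\kappa_0,\,r'L_{k-1})/c_0+o(1)}.$$

Form a closed contour as follows. Over $|\arg w-\theta|\le\pi/T$ use the radius $e^{-L_k/\bar p}$, where $k$ is the level of $\theta$. Join neighbouring arcs radially, and assign each joint to the neighbour of higher level. By Lemma 5.6(c), $|\hat A_P|\ge1/C$ on and inside this contour. Hence
$$\sum_{\nu<T}\hat\alpha_\nu z^\nu=\frac1{2\pi i}\oint\sum_{\nu<T}(z/w)^\nu\,\frac{dw}{w\hat A_P(w)}.$$

A piece of level $k\ge1$ has length $O(1/q)$. For $|z|=1$, the inner sum on that piece is at most $CT^{L_k/c_0}\min(T,|\arg z-\theta|^{-1})$. By Young's convolution inequality, all pieces of level $k$ together contribute at most
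$$C(\log T)^2\,T^{L_k/c_0}\,\pi_k^{1/r}$$
in $L^r$. This tends to zero by (5.16).

The arcs of level zero form a set $\mathcal E$ on the unit circle, and they contribute a partial Fourier sum of $1_{\mathcal E}/\hat A_P$. The function $1_{\mathcal E}/\hat A_P-1/A$ is bounded. It tends to zero in measure by Lemma 5.7(a), and hence in $L^r$. By the theorem of M. Riesz, so do its partial Fourier sums. ∎

**Proof of Theorem 4.1:** Let $\hat\Psi$ and $\Psi$ be the lower triangular $T\times T$ Toeplitz matrices of $\hat\alpha$ and $\alpha$. Put $\hat J=\hat\Psi\operatorname{diag}(\hat\varepsilon)$ and $J=\Psi\operatorname{diag}(\varepsilon)$, so that $X^\dagger=\hat J\eta$. Let $B$ be the Toeplitz matrix with symbol $\cos h\lambda-r_h^\dagger$, and let $\hat M=\hat J'B\hat J$. Then
$$\sqrt T(\hat r_h^\dagger-r_h^\dagger)=\frac{\eta'\hat M\eta-\operatorname{tr}\hat M}{\sqrt T\,\hat\gamma^\dagger(0)}.\tag{5.17}$$
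In both cases, Proposition 4.1 with $r=2$ and Lemma 5.7(c) give $\|\hat J-J\|_{HS}=o_{\mathbb P}(\sqrt T)$. Hence $\gamma^\dagger(h)\to\gamma(h)$ and $r_h^\dagger\to r_h$ in probability.

(i) A $T\times T$ Toeplitz matrix with symbol $F$ has Schatten $r$-norm at most $T^{1/r}\|F\|_r$, by interpolation between $r=2$ and $r=\infty$. Use Proposition 4.1 with some $r>4$, Lemma 5.7(c), and Hölder's inequality for Schatten norms. They show that $\hat J-J$ has Schatten 4-norm $o_{\mathbb P}(T^{1/4})$, while that of $J$ is $O_{\mathbb P}(T^{1/4})$. Therefore
$$\|\hat M-J'BJ\|_{HS}=o_{\mathbb P}(\sqrt T).$$
The conditional variance of $\eta'M\eta$ is at most $C\|M\|_{HS}^2$. So $\hat\gamma^\dagger(0)\to\gamma(0)$, and in (5.17) we may replace $\hat J$ by $J$ and $r_h^\dagger$ by $r_h$.

The matrix $\Psi'B\Psi$ is then within $o(\sqrt T)$, in Hilbert–Schmidt norm, of the Toeplitz matrix with symbol $(\cos h\lambda-r_h)f(\lambda)$. That matrix has zero diagonal. Up to a negligible term, (5.17) thus equals
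$$\sum_{k\ge1}(r_{k+h}+r_{k-h}-2r_hr_k)\,N_k,\qquad N_k=T^{-1/2}\sum_{t=k+1}^T\varepsilon_t\varepsilon_{t-k}\eta_t\eta_{t-k}.$$
Given the innovations, any finitely many $N_k$ converge to independent standard normal variables, by the central limit theorem for finitely dependent arrays. The tail of the series is uniformly small in mean square. The limiting covariance is Bartlett's formula (Brockwell and Davis 1991, Theorem 7.2.1).

(ii) Since $\Phi(c/4)<4$, there is $L>c/4$ with $L\Phi(L)<c$. The same holds with $c$ replaced by any $c'\in[c,c_0]$, and each such $L$ serves a neighbourhood of $c'$. Cover $[c,c_0]$ by finitely many of these neighbourhoods. Apply Theorem 3.1(ii) with an arc on which $|\cos h\theta-r_h|\ge1/2$. For some $a>0$, with probability tending to one, $\hat A_P$ has a zero $\zeta$ over this arc with
$$|\zeta|\to1,\qquad|\zeta|^{2(T-P)}\le T^{-1/2-2a}.$$

Let $v\in\mathbb C^T$ be the unit vector proportional to $(\zeta^{-t})$. Then $|v^*Bv|\ge1/3$ for large $T$. The vector $\hat\Psi^{-1}v$ vanishes beyond coordinate $P$, and its norm is at most $\|\hat A_P\|_\infty|\zeta|^{T-P}$. In the order of Hermitian matrices this gives
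$$\hat\Psi\hat\Psi'\ge C^{-1}T^{1/2+2a}\,vv^*.$$

We must still account for the residual weights. Take $w$ from Lemma 5.7(b) and put $F=\sum_{\nu<T}\hat\alpha_\nu z^\nu$. The matrix $\hat\Psi\operatorname{diag}(w)\hat\Psi'$ is a compression of the operator with frequency kernel $F(e^{i\lambda})\,w(e^{i(\lambda-\lambda')})\,\overline{F(e^{i\lambda'})}$. Its norm is therefore at most $\|w\|_\infty\|F\|^2$. By Proposition 4.1, $\|F\|=O_{\mathbb P}(1)$. With $\lambda_1=C^{-1}T^{1/2+2a}$ and $\lambda_2=\sqrt T\log T$ we obtain
$$\lambda_1vv^*\le\hat J\hat J'+\lambda_2I.$$
Hence $\sqrt{\lambda_1}\,v=\hat Jv_1+\sqrt{\lambda_2}\,v_2$ for some vectors with $\|v_1\|,\|v_2\|\le1$. It follows that
$$\|\hat M\|_{HS}\ge|v_1^*\hat Mv_1|\ge\lambda_1/3-C\sqrt{\lambda_1\lambda_2}\ge\lambda_1/4.$$

The squared diagonal entries of $\hat M$ sum to at most $C\|F\|^4\sum\hat\varepsilon_t^4=O_{\mathbb P}(T)$, which is negligible. So the numerator of (5.17) has conditional variance at least $\|\hat M\|_{HS}^2$. Its fourth moment is at most $C\|\hat M\|_{HS}^4$ (Whittle 1960). By the Paley–Zygmund inequality, its modulus exceeds $\lambda_1/8$ with conditional probability bounded away from zero. Finally, $\hat\gamma^\dagger(0)\le\log T$ with conditional probability tending to one, by Markov's inequality. This proves (ii). ∎
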